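# Approximation of Nonlinear Functionals by ReLU Networks with Few Crease Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional ReLU network on $L^p([-1,1]^s)$ is piecewise affine, so it bends only along hyperplanes. The networks that Song, Fan, Chen and Zhou built from a simple triangulation of $\mathbb R^t$ have exponentially many weights, yet their creases have only $t(t+1)/2$ directions. We ask how many directions are needed when depth, width and weights are unrestricted. We prove that $t(t+1)/2$ is the exact threshold for universality in $\mathbb R^t$, and that only the directions of this triangulation attain it, up to a linear change of variables. For functionals with modulus of continuity $\omega$ on the unit ball of $C^\beta([-1,1]^s)$, the best error with $n$ directions has exact order $\omega(n^{-\beta/(2s)})$, whereas one hidden layer cannot beat $\omega((\log n)^{-\beta/s})$. On every symmetric convex compact set, $n$ directions are worth $\sqrt{2n}+O(1)$ linear measurements, up to a polynomial factor in the error.

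## 1 Introduction

Functional neural networks [16] take a function as input, integrate it against finitely many functional weights, and pass the results through ordinary layers. Their accuracy is usually measured against the number $M$ of parameters. For Lipschitz functionals on the unit ball of $C^\beta([-1,1]^s)$, Mhaskar and Hahm [15] obtained the rate $(\log M/\log\log M)^{-\beta/s}$ with shallow networks and smooth activations. They also proved a lower bound $(\log M)^{-\beta/s}$ for continuously selected parameters. Song, Fan, Chen and Zhou [17] reached the same upper bound with deep ReLU networks. Later lower bounds [10] and constructions [11] are again stated in terms of the size of the network.

For one hidden layer there is a second classical measure, the number of *directions* of the weight vectors. The theory of ridge functions is organized around it. In dimension at least two, no finite set of directions is universal [19, 12], and Maiorov [14] found the rate attainable on Sobolev classes with $n$ free directions. The measure also makes sense for deep ReLU networks, where one counts the normals of the hyperplanes along which the network bends.

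In this measure the construction of [17] has a striking feature. It takes $t$ measurements $\int fv_k$ and, following Yarotsky [21], interpolates on the Kuhn triangulation of $\mathbb R^t$. However fine the mesh, the resulting network bends only in the $t(t+1)/2$ directions $v_k$ and $v_k-v_j$. Could another triangulation, or a different kind of network, do better? A network with $n$ directions may read $n$ independent measurements. So counting dimensions gives only the lower bound $n^{-\beta/s}$, while the construction gives $n^{-\beta/(2s)}$. Bounds in terms of size say nothing here, because the number of neurons is unlimited.

We have not found this question in the literature. The closest work is the following.

- In the plane, it is classical that a compactly supported linear spline needs three directions; see Chui and Wang [3].
- Hertrich et al. [7] and Grillo, Hertrich and Loho [6] *assume* that all neurons bend along the braid arrangement, which has the directions above, and derive depth bounds for computing a maximum.
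- Koutschan, Ponomarchuk and Schicho [9] use the jumps of the gradient to decide when a given piecewise linear function splits into functions of fewer variables.
- Hong and Kratsios [8] show that Kuhn interpolation preserves moduli of continuity in $\ell^1$.
- The number $t(t+1)/2$ is also the *largest* number of directions of a lattice dicing [4].

The depth needed to represent a given piecewise linear function is a separate subject [1, 2]. Our lower bounds do not depend on the representation.

In this paper we show that the construction of [17] is optimal. Its directions form the unique smallest universal set, and its rate cannot be improved even by directions adapted to the target. The starting point is that a network with few directions satisfies many second order differential equations. The main difficulty is to turn this into an error bound that does not decay with the dimension. We do so by testing the network against exponentially many product probability measures, all obtained from one function by differential operators of order $2t$.

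Section 2 gives the definitions and Section 3 states the results. Section 4 proves two propositions and then the theorems. Section 5 lists what remains open, and the Appendix contains two geometric lemmas.

## 2 Definition of crease directions

Throughout, $1\le p<\infty$, $q$ is the conjugate exponent, $L^p=L^p([-1,1]^s)$ and $\sigma(u)=\max\{u,0\}$. We write $|\cdot|_r$ for vector norms and put
$$N_t=t(t+1)/2 .$$
A *direction* is a line through the origin, represented by any of its nonzero vectors.

**Definition 1.** Let $\mathcal R$ be a finite set of directions in $\mathbb R^t$. A continuous function $H:\mathbb R^t\to\mathbb R$ belongs to $\mathcal S(\mathcal R)$ if there is a finite family of affine hyperplanes, with normals in $\mathcal R$, such that $H$ is affine on each component of their complement. We denote by $\mathcal S_n^t$ the union of the spaces $\mathcal S(\mathcal R)$ over $|\mathcal R|\le n$.

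**Definition 2** (Functional net with $n$ directions). The class $\mathcal N_n$ consists of the functionals
$$\Theta(f)=H\Big(\int fv_1,\dots,\int fv_d\Big),\qquad d\in\mathbb N,\quad v_k\in L^q,\quad H\in\mathcal S_n^d .$$

Every such $H$ is a ReLU network [1], and every functional ReLU net lies in some $\mathcal N_n$. No bound is placed on $d$, the depth, the width or the weights.

For comparison, let $\mathcal N_n^{\rm sh}$ be the class of sums $\sum_{k\le n}h_k(\int fg_k)$ with $g_k\in L^q$ and $h_k$ continuous. It contains all nets with one hidden layer, of any width, whose functional weights have at most $n$ directions.

**Definition 3.** A *Kuhn system* in $\mathbb R^t$ is the set of the $N_t$ directions $u_i-u_j$, $0\le i<j\le t$, where $u_0,\dots,u_t$ are affinely independent.

**Remark 1.** The Kuhn triangulation consists of the integer translates of the simplexes $\{0\le y_{\rho(1)}\le\dots\le y_{\rho(t)}\le1\}$, where $\rho$ is a permutation. Its facet normals form the Kuhn system with $u_0=0$ and $u_k=e_k$. The spike function of [17] is $\sigma$ of a minimum of $t^2+t$ affine functions, and it can be written as
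$$\psi(y)=\sigma\big(1-\max\{0,y_1,\dots,y_t\}+\min\{0,y_1,\dots,y_t\}\big).$$
The interpolant $\sum_z\mu(z)\psi((y-z)/h)$ on a finite grid of mesh $h$ therefore lies in $\mathcal S^t_{N_t}$. On each simplex it is a convex combination of the values of $\mu$ at the vertices. Hence it converges uniformly on a cube to any continuous $\mu$ as $h\to0$.

If the maximum and minimum are evaluated by binary trees, the depth is $\lceil\log_2(t+1)\rceil+1$, and every hidden neuron also bends only in these $N_t$ directions. So the rates below are unchanged if one counts the directions of all neurons together.

## 3 Main results on rates of approximation

### 3.1 Assumptions on the target functional and the inputs

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Then
$$\omega(\lambda r)\ge\lambda\,\omega(r)\qquad(0\le\lambda\le1).\tag{1}$$
Let $\mathcal F_\omega$ be the set of functionals with $|F(f_1)-F(f_2)|\le\omega(\|f_1-f_2\|_p)$ on $L^p$. For a bounded set $K\subset L^p$ we study
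$$E_n(K)=\sup_{F\in\mathcal F_\omega}\ \inf_{\Theta\in\mathcal N_n}\ \sup_{f\in K}|F(f)-\Theta(f)| .$$
The directions and the functional weights may thus depend on $F$ in any way. We define $E_n^{\rm sh}(K)$ likewise with $\mathcal N_n^{\rm sh}$.

The linear width of $K$ is
$$\delta_t(K)=\inf_V\sup_{f\in K}\|f-Vf\|_p,$$
where $V$ runs over the bounded linear operators on $L^p$ of rank at most $t$.

Let $\Pi_m$ be the space of polynomials of coordinatewise degree at most $m$. For a positive nonincreasing sequence $\epsilon=(\epsilon_m)_{m\ge0}$ tending to zero, put
$$K(\epsilon)=\Big\{f:\ \|f\|_p\le\epsilon_0,\ \ \min_{P\in\Pi_m}\|f-P\|_p\le\epsilon_m\ \text{ for all }m\ge1\Big\}.$$
Every compact subset of $L^p$ lies in such a set, and this is how compactness enters [17].

### 3.2 The threshold and the rates

**Theorem 1.** Let $\mathcal R$ be a finite set of directions in $\mathbb R^t$. Suppose that $\mathcal S(\mathcal R)$ is dense in $C([-1,1]^t)$, or that it contains a nonzero function of compact support. Then $|\mathcal R|\ge N_t$, and equality holds only if $\mathcal R$ is a Kuhn system. Conversely, every Kuhn system has both properties.

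Triangulations below are locally finite and face to face. They need not be periodic unless this is stated.

**Corollary 1.** Let $t\ge2$.

(a) Every triangulation of $\mathbb R^t$ has at least $N_t$ facet directions.

(b) If a triangulation has vertex set $\mathbb Z^t$ and is invariant under $\mathbb Z^t$, then its spike function has at least $t^2+t$ distinct nonzero affine pieces.

In both cases equality holds only for affine images of the Kuhn triangulation.

The threshold $N_t$ governs the approximation of functionals on every symmetric convex compact set.

**Theorem 2.** Let $K\subset L^p$ be compact, convex and symmetric about $0$. If $t\ge1$ and $N_t\le n<N_{t+1}$, then
$$c\,t^{-11/2}\,\omega(\delta_t(K))\le E_n(K)\le\omega(\delta_t(K)),$$
where $c>0$ is an absolute constant.

**Remark 2.** Theorem 2 gives exact exponents for analytic inputs. Let $s=1$, and let $K$ consist of the real functions on $[-1,1]$ that extend analytically, with modulus at most $1$, to the Bernstein ellipse with parameter $\rho>1$. Then $\delta_t(K)=\rho^{-t}t^{O(1)}$. The upper estimate follows from Legendre partial sums. The lower estimate follows from the inclusion $\{P\in\Pi_t:\|P\|_\infty\le\rho^{-t}\}\subset K$ and Nikolskii's inequality. For $\omega(r)=r^\lambda$ with $0<\lambda\le1$ we get
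$$E_n(K)=\rho^{-\lambda\sqrt{2n}}\,n^{O(1)} .$$

For inputs of finite smoothness, a polynomial factor can destroy the rate. The next theorem removes it.

**Theorem 3.** (a) There are constants $c,C>0$, depending only on $s$ and $p$, such that for every sequence $\epsilon$ and every $n\ge1$,
$$c\,\omega\big(\epsilon_{\lceil Cn^{1/(2s)}\rceil}\big)\le E_n(K(\epsilon))\le C\,\omega\big(\epsilon_{\lfloor cn^{1/(2s)}\rfloor}\big).$$

(b) Let $\beta>0$ and let $K$ be the unit ball of $C^\beta([-1,1]^s)$. There are constants $c,C>0$, depending only on $s,p,\beta$, such that for $n\ge2$,
$$c\,\omega\big(n^{-\frac{\beta}{2s}}\big)\le E_n(K)\le C\,\omega\big(n^{-\frac{\beta}{2s}}\big),\qquad E_n^{\rm sh}(K)\ge c\,\omega\big((\log n)^{-\frac\beta s}\big).$$

All the upper bounds are attained by the construction of [17] with a sufficiently fine mesh. The lower bounds are the new part.

For Lipschitz functionals, accuracy $\varepsilon$ thus takes order $\varepsilon^{-2s/\beta}$ directions with deep networks, and at least $\exp(c\,\varepsilon^{-s/\beta})$ with one hidden layer. The rates of [15] and [17] in terms of parameters coincide, but in terms of directions depth gives an exponential saving.

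## 4 Lower bounds by differential equations and moments

In this section we prove two propositions on the cube $I^t$, where $I=[-3,3]$, and then transfer them to $L^p$. We write $\|\cdot\|$ for the supremum norm on $I^t$, and $P(D)$ for the differential operator associated with a polynomial $P(\xi)$.

### 4.1 Differential equations satisfied by a network

Call a two-dimensional linear subspace *special* for $\mathcal R$ if it contains at least three directions of $\mathcal R$. The use of annihilating operators is standard for ridge functions [12].

**Lemma 1.** Let $H\in\mathcal S(\mathcal R)$, with the directions represented by unit vectors. There are locally finite signed measures $\nu_\ell$, $\ell\in\mathcal R$, such that for every quadratic form $Q$,
$$Q(D)H=\sum_{\ell\in\mathcal R}Q(\ell)\,\nu_\ell\tag{2}$$
in the sense of distributions. If $u\ne0$ is orthogonal to $\ell$ and to all special planes containing $\ell$, then $\partial_u\nu_\ell=0$.

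*Proof.* The gradient of $H$ is piecewise constant. By continuity of $H$, its jump across a hyperplane with normal $\ell$ has the form $\kappa\ell$, where $\kappa$ is piecewise constant on that hyperplane. Let $\nu_\ell$ be $\kappa$ times surface measure, summed over the hyperplanes with normal $\ell$. Then $\partial_i\partial_jH=\sum_\ell\ell_i\ell_j\nu_\ell$, which is (2).

For the second claim, fix one such hyperplane $X$. Almost every line in $X$ parallel to $u$ lies in no other hyperplane of the family and avoids all intersections of codimension three.

Suppose that such a line crosses a hyperplane with normal $\ell'$. Then $\ell'\cdot u\ne0$, so the plane spanned by $\ell$ and $\ell'$ is not special. Hence exactly two hyperplanes pass through the crossing point. The four jumps of the gradient around their intersection sum to zero. Since $\ell$ and $\ell'$ are independent, $\kappa$ is the same on both sides of the crossing. So $\kappa$ is constant along the line, and $\partial_u\nu_\ell=0$. ∎

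We fix one test function for the rest of the paper. Let $\eta$ be an even smooth probability density supported in $[-1,1]$, and put
$$\phi_0(x)=\tfrac12(1+\cos\pi x)\mathbf 1_{[-1,1]}(x),\qquad\phi=\phi_0*\eta,\qquad\Phi(y)=\prod_{i=1}^t\phi(y_i).$$
Then $\Phi$ is an even smooth probability density supported in $[-2,2]^t$.

**Proposition 1.** Let $\mu(y)=\min\{1,|y|_2^4/(81t^2)\}$. Then $|\mu(y)-\mu(z)|\le\frac43|y-z|_\infty$. Moreover, if $n<N_t$, then
$$\|\mu-H\|\ge c\,t^{-7/2}\qquad\text{for all }H\in\mathcal S_n^t,$$
with an absolute constant $c>0$.

*Proof.* The first claim follows from $|\nabla\mu|_2\le\frac43t^{-1/2}$.

Quadratic forms make up a space of dimension $N_t$. So some nonzero form $Q(\xi)=\xi\cdot A\xi$, with $A$ symmetric, vanishes on the directions of $H$. By (2), $Q(D)H=0$. Normalize $A$ to have Frobenius norm $1$. Then
$$\|Q(D)\Phi\|_{L^1}\le C\sum_{i,j}|A_{ij}|\le Ct .$$
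Direct differentiation gives
$$Q(D)|y|_2^4=y\cdot\tilde Ay,\qquad\tilde A=8A+4(\operatorname{tr}A)\,\mathrm{Id}.$$
The Frobenius norm of $\tilde A$ is at least $8$. Hence there is a unit vector $z$ with $|z\cdot\tilde Az|\ge8t^{-1/2}$.

The functions $\Phi(y)$ and $\Phi(y-z)$ are supported in $I^t$, where $\mu=|y|_2^4/(81t^2)$. Since $\Phi$ has mean zero, integration by parts yields
$$\int(\mu-H)(y)\;Q(D)\big[\Phi(y-z)-\Phi(y)\big]\,dy=\frac{z\cdot\tilde Az}{81t^2}.$$
The left side has modulus at most $2Ct\,\|\mu-H\|$, and the claim follows. ∎

### 4.2 A lower bound independent of the dimension

Proposition 1 uses one differential equation. With $\gamma t^2$ directions and $\gamma$ small, there are nearly $N_t$ independent equations. We now use all of them and their consequences of higher order.

**Proposition 2.** There are absolute constants $\gamma>0$ and $t_0$ with the following property. For $t\ge t_0$ there is a function $\mu:\mathbb R^t\to[0,1]$ satisfying
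$$|\mu(y)-\mu(z)|\le\frac{4\pi}{t}|y-z|_1,\tag{3}$$
such that $\|\mu-H\|\ge1/4$ in each of these cases:

(i) $H\in\mathcal S_n^t$ with $n\le\gamma t^2$;

(ii) $H(y)=\sum_{j\le n}h_j(a_j\cdot y)$ with $h_j$ continuous, $a_j\in\mathbb R^t$ and $n\le e^{\gamma t}$.

The scheme of parametrizing moments polynomially and then counting sign patterns is due to Maiorov [14]. The reduction by leading monomials goes back to Macaulay [13]. We use Warren's theorem [20]: if $m\ge k$, then $m$ real polynomials of degree at most $D_0$ in $k$ variables take at most $(4eD_0m/k)^k$ sign patterns in $\{+,-\}^m$.

*Proof.* Throughout, $t$ is large. For a continuous function $H$ and a polynomial $P$, define
$$\Lambda_H(P)=\int H\;P(D)\Phi\,dy .$$
The proof has three steps.

**Step 1. We construct many measures that Lipschitz functions can separate.**

The function $\phi_0$ is $C^1$ with Lipschitz derivative, and
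$$\phi_0\mp\frac{\phi_0'}{\pi}+\frac{\phi_0''}{\pi^2}=\tfrac12(1\pm\sin\pi x)\mathbf 1_{[-1,1]}(x).$$
The right side is a probability density with mean $\pm1/\pi$. For $\theta\in\{-1,1\}^t$ put
$$P_\theta(\xi)=\prod_{i=1}^t\Big(1-\frac{\theta_i\xi_i}{\pi}+\frac{\xi_i^2}{\pi^2}\Big),\qquad\rho_\theta=P_\theta(D)\Phi .$$
Then $P_\theta$ has degree $2t$, and $\rho_\theta$ is a product probability density on $[-2,2]^t$ with mean $\theta/\pi$. In particular,
$$\Lambda_H(P_\theta)=\int H\rho_\theta\,dy .$$

Let $m=\lfloor e^{t/1400}\rfloor$. Two independent random sign vectors have inner product greater than $t/4$ with probability at most $e^{-t/32}$. Hence there is a set $\mathcal C$ of $m$ sign vectors whose pairwise inner products are at most $t/4$.

Put $Z_\theta(y)=\pi\,\theta\cdot y/t$. For $\theta,\theta'\in\mathcal C$, the mean of $Z_{\theta'}$ under $\rho_\theta$ is $1$ if $\theta'=\theta$, and at most $1/4$ otherwise. By Hoeffding's inequality, a deviation of $1/4$ from the mean on a given side has probability at most
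$$e^{-t/(128\pi^2)}\le e^{-t/1300}.$$

For $\mathcal A\subset\mathcal C$ define
$$\mu_{\mathcal A}(y)=\min\Big\{1,\ \max_{\theta\in\mathcal A}\sigma\big(4Z_\theta(y)-2\big)\Big\},\qquad\mu_\emptyset=0 .$$
This function satisfies (3). It equals $1$ where $Z_\theta\ge3/4$ for some $\theta\in\mathcal A$, and $0$ where $Z_\theta\le1/2$ for all $\theta\in\mathcal A$. Since $me^{-t/1300}\le1/4$, a union bound gives
$$\int\mu_{\mathcal A}\rho_\theta\ge\tfrac34\quad(\theta\in\mathcal A),\qquad\int\mu_{\mathcal A}\rho_\theta\le\tfrac14\quad(\theta\in\mathcal C\setminus\mathcal A).\tag{4}$$

**Step 2. We show that the moments of $H$ depend on few parameters.**

Let $k=\lfloor e^{t/1500}\rfloor$. We claim that, for a suitable $\gamma$, the vectors $(\Lambda_H(\xi^\alpha))_{|\alpha|\le2t}$ of all functions in (i) and (ii) lie in the images of at most $2^{t^2}+1$ polynomial maps on $\mathbb R^k$, each of degree at most $8^t$.

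Consider first $H\in\mathcal S(\mathcal R)$ with $|\mathcal R|\le\gamma t^2$. The quadratic forms vanishing on $\mathcal R$ form a subspace of codimension at most $\gamma t^2$. Order the monomials of each degree lexicographically, and take an echelon basis of this subspace. We obtain a set $\mathcal L$ that contains all but at most $\gamma t^2$ of the quadratic monomials, and for each $w\in\mathcal L$ a quadratic form
$$Q_w=w-\sum_{w'<w}z_{w,w'}\,w'$$
that vanishes on $\mathcal R$.

By (2), $Q_w(D)H=0$, so $\Lambda_H(Q_wP)=0$ for every polynomial $P$. Thus for every monomial $v$,
$$\Lambda_H(wv)=\sum_{w'<w}z_{w,w'}\,\Lambda_H(w'v),\qquad\text{and }w'v<wv .\tag{5}$$

Call a monomial *reduced* if no element of $\mathcal L$ divides it. For each other monomial, fix a factorization $wv$ with $w\in\mathcal L$ that depends only on $\mathcal L$. Apply (5) inductively along the order. This expresses every $\Lambda_H(\xi^\alpha)$ with $|\alpha|\le2t$ as a polynomial in two groups of variables:

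- the at most $t^4$ coefficients $z_{w,w'}$;
- the values of $\Lambda_H$ on the reduced monomials of degree at most $2t$.

This polynomial depends only on $\mathcal L$ and $\alpha$. Its degree grows by at most one at each step of the induction. So it is bounded by the number of monomials of degree at most $2t$, which is $\binom{3t}{t}\le8^t$. There are at most $2^{t^2}$ possible sets $\mathcal L$.

It remains to count the reduced monomials. If one involves $j$ distinct variables, it is divisible by $\binom j2$ distinct quadratic monomials, none of them in $\mathcal L$. Hence $\binom j2\le\gamma t^2$, and so $j\le\tau t$ with $\tau=2\sqrt\gamma$. There are $\binom{2t}{j}$ monomials of degree at most $2t$ that involve exactly a given set of $j$ variables. The number of reduced monomials of degree at most $2t$ is therefore at most
$$\sum_{j\le\tau t}\binom tj\binom{2t}{j}\le\Big(\frac{2e^2}{\tau^2}\Big)^{\tau t}.$$
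Fix $\gamma\le1/2000$ so small that this is at most $e^{t/2000}$. The total number of variables is then at most $k$.

Now consider a ridge function $h(a\cdot y)$, where we may assume $a\ne0$. A polynomial that vanishes on the line $\mathbb Ra$ lies in the ideal generated by the forms $u\cdot\xi$ with $u\perp a$. For these $u$ we have $\partial_u[h(a\cdot y)]=0$. So $\Lambda_{h(a\cdot y)}(P)$ depends only on the restriction of $P$ to that line. This gives
$$\Lambda_{h(a\cdot y)}(\xi^\alpha)=\lambda_{|\alpha|}\,a^\alpha$$
for some numbers $\lambda_0,\dots,\lambda_{2t}$. All functions in (ii) are thus covered by one polynomial map of degree $2t+1$ in at most $e^{\gamma t}(3t+1)\le k$ variables. The claim is proved.

**Step 3. We count sign patterns.**

Suppose that for every $\mathcal A\subset\mathcal C$ some $H$ as in (i) or (ii) satisfies $\|\mu_{\mathcal A}-H\|<1/4$. By (4), the number $\Lambda_H(P_\theta)-\frac12$ is positive for $\theta\in\mathcal A$ and negative for $\theta\in\mathcal C\setminus\mathcal A$. So all $2^m$ sign patterns occur.

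Each $\Lambda_H(P_\theta)$ is a fixed linear combination of the moments in Step 2. Warren's theorem therefore gives
$$2^m\le(2^{t^2}+1)\,(4e\,8^tm)^k=e^{O(tk)}.$$
This is false for large $t$, because $m/k$ grows exponentially. Hence some $\mu_{\mathcal A}$ has the required property. ∎

### 4.3 Proof of main results

The following lemma carries the two propositions over to functionals.

**Lemma 2.** Let $B:\mathbb R^t\to L^p$ and $Y:L^p\to\mathbb R^t$ be linear, with $YB=\mathrm{Id}$ and $B(I^t)\subset K$. Let $h>0$, and let $\mu:\mathbb R^t\to[0,1]$ satisfy
$$|\mu(Yf_1)-\mu(Yf_2)|\le\|f_1-f_2\|_p/h .$$
Then
$$E_n(K)\ge\omega(h)\inf_{H\in\mathcal S_n^t}\|\mu-H\| .$$
The same holds for $E_n^{\rm sh}(K)$, with the infimum taken over sums of $n$ continuous ridge functions.

*Proof.* Put $F=\omega(h)\,\mu\circ Y$. For $r=\|f_1-f_2\|_p$, inequality (1) gives
$$|F(f_1)-F(f_2)|\le\omega(h)\min\{1,r/h\}\le\omega(r).$$
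So $F\in\mathcal F_\omega$, and $F\circ B=\omega(h)\mu$.

If $\Theta\in\mathcal N_n$, then $\Theta\circ B\in\mathcal S_n^t$. Indeed, under a linear map parallel hyperplanes pull back to parallel hyperplanes, to the empty set, or to the whole space. Each cell cut out by the proper pullbacks is mapped into the closure of one original cell, and there the network is affine. If $\Theta\in\mathcal N_n^{\rm sh}$, then $\Theta\circ B$ is a sum of $n$ ridge functions. Restricting the error to $B(I^t)$ proves both claims. ∎

*Proof of Theorem 1.* Under either hypothesis, no nonzero operator $P(D)$ annihilates all of $\mathcal S(\mathcal R)$. To see this, note that $P(D)$ annihilates no nonzero compactly supported function, by the Fourier transform. This settles the second case. In the first case, the equation would pass to uniform limits on the open cube, and hence to a nonzero function compactly supported there.

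By (2), no nonzero quadratic form vanishes on $\mathcal R$. Therefore $|\mathcal R|\ge N_t$.

Suppose $|\mathcal R|=N_t$. Then the values of a quadratic form on $\mathcal R$ can be prescribed freely. For each $\ell\in\mathcal R$ choose $Q_\ell$ equal to $1$ at $\ell$ and $0$ on the other directions, so that $Q_\ell(D)H=\nu_\ell$.

If some $u\neq0$ were orthogonal to $\ell$ and to all special planes through $\ell$, then $\partial_uQ_\ell(D)$ would annihilate $\mathcal S(\mathcal R)$ by Lemma 1. So $\ell$ and these planes span $\mathbb R^t$. By Lemma 3 in the Appendix, $\mathcal R$ is a Kuhn system.

The converse follows from Remark 1 after a linear change of variables. ∎

*Proof of Corollary 1.* The spike function of a vertex is nonzero and compactly supported, and it bends only in facet directions. Theorem 1 gives the bound in (a), and shows that in the case of equality the facet normals form a Kuhn system. Lemma 4 in the Appendix then identifies the triangulation.

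For (b), take any facet and the two simplexes that contain it. Translate each simplex so that its vertex opposite the facet is $0$. On the two translates, the gradients of the spike function are a positive and a negative multiple of the facet normal. So there are at least twice as many pieces as facet directions, and (b) follows from (a). ∎

*Proof of Theorem 2.* For the upper bound, let $Vf=\sum_{k\le t}(\int fv_k)\,u_k$ and $F\in\mathcal F_\omega$. As in [17], we have
$$|F(f)-F(Vf)|\le\omega(\|f-Vf\|_p),$$
and $F(Vf)$ is a continuous function of the $t$ measurements $\int fv_k$. By Remark 1, this function is a uniform limit on cubes of elements of $\mathcal S^t_{N_t}$. Hence, for every bounded set $K$,
$$E_n(K)\le\omega(\delta_t(K))\qquad\text{whenever }n\ge N_t .\tag{6}$$

For the lower bound we use the maximal volume argument known from matrix approximation [5]. Put $d=t+1$ and $\langle g,f\rangle=\int fg$. We may assume $\delta_t(K)>0$, so that $K$ spans at least $d$ dimensions.

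Choose $f_1,\dots,f_d\in K$ and $g_1,\dots,g_d$ in the unit ball of $L^q$ to maximize $|\det A|$, where $A=(\langle g_i,f_j\rangle)_{i,j}$. The maximum is positive. It is attained because $K$ is compact and the ball is weak\* compact.

Let $1/\delta$ be the largest modulus of an entry of $A^{-1}$. After reordering the $f_j$ and the $g_i$, this entry is in position $(d,d)$. The leading $t\times t$ block $A_0$ of $A$ then satisfies $|\det A_0|=|\det A|/\delta$. Define
$$Vf=\sum_{i,j\le t}(A_0^{-1})_{ji}\,\langle g_i,f\rangle\,f_j .$$
If we replace $f_d$ by $f\in K$ and $g_d$ by $g$ with $\|g\|_q\le1$, the determinant becomes $\det A_0\cdot\langle g,f-Vf\rangle$. By maximality, $\|f-Vf\|_p\le\delta$. Hence $\delta\ge\delta_t(K)$.

Now put
$$By=\frac1{3d}\sum_{j\le d}y_jf_j,\qquad Yf=3d\,A^{-1}\big(\langle g_i,f\rangle\big)_{i\le d}.$$
Then $YB=\mathrm{Id}$ and $|Yf|_\infty\le3d^2\|f\|_p/\delta$. Convexity and symmetry give $B(I^d)\subset K$.

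Since $n<N_d$, we can apply Lemma 2 with the function of Proposition 1 in dimension $d$ and with $h=\delta/(4d^2)$. By (1),
$$E_n(K)\ge c\,d^{-7/2}\,\omega\Big(\frac{\delta}{4d^2}\Big)\ge\frac c4\,d^{-11/2}\,\omega(\delta_t(K)).\qquad∎$$

*Proof of Theorem 3.* We use three standard facts from polynomial approximation; see [18] and [17, Sections 3.2 and 4.1].

- There are bounded linear operators $V_m:L^p\to\Pi_{2m}$ with $\|f-V_mf\|_p\le C\min_{P\in\Pi_m}\|f-P\|_p$.
- The unit ball of $C^\beta$ lies in $K(\epsilon)$ with $\epsilon_m=C(m+1)^{-\beta}$.
- There are linear operators $U_m:C([-1,1]^s)\to\Pi_m$ with $\|g-U_mg\|_\infty\le Cm^{-1}\operatorname{Lip}(g)$.

*Upper bounds.* Take $m=\lfloor n^{1/(2s)}/3\rfloor$. If $m\ge1$, then $V_m$ has rank at most $t=(2m+1)^s\le\sqrt n$, so $N_t\le n$. Then (6) and (1) give $E_n(K(\epsilon))\le C\omega(\epsilon_m)$. If $m=0$, the constant $F(0)$ gives the same bound. This proves the upper bounds in (a) and (b).

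*Lower bounds.* For $L\in\mathbb N$, divide $[-1,1]^s$ into $t=L^s$ congruent cubes $\Delta_i$ with centers $x_i$. Fix a smooth function $b$, compactly supported in $(-1,1)^s$, with mean value $1$ over that cube. Define
$$B_0y=\sum_{i\le t}y_i\,b(L(\cdot-x_i)),\qquad Y_0f=\Big(\frac1{|\Delta_i|}\int_{\Delta_i}f\Big)_{i\le t}.$$
Then
$$Y_0B_0=\mathrm{Id},\qquad|Y_0f|_\infty\le\|f\|_\infty,\qquad\frac{|Y_0f|_1}{t}\le2^{-s}\|f\|_1\le\|f\|_p .\tag{7}$$
The bumps have disjoint supports, so
$$\|B_0y\|_{C^\beta}\le CL^\beta|y|_\infty,\qquad\operatorname{Lip}(B_0y)\le CL|y|_\infty .$$

For (b), take $a=cL^{-\beta}$ with $c$ so small that $B=aB_0$ maps $I^t$ into $K$, and put $Y=Y_0/a$. Let $\mu$ be the function of Proposition 2. By (3) and (7), Lemma 2 applies with $h=a/(4\pi)$. For $t\ge t_0$ we obtain
$$E_n(K)\ge\tfrac14\,\omega\Big(\frac a{4\pi}\Big)\ \text{ if }n\le\gamma t^2,\qquad E_n^{\rm sh}(K)\ge\tfrac14\,\omega\Big(\frac a{4\pi}\Big)\ \text{ if }n\le e^{\gamma t}.\tag{8}$$
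Choose $L=\lceil Cn^{1/(2s)}\rceil$ in the first case and $L=\lceil C(\log n)^{1/s}\rceil$ in the second, with $C$ large. Together with (1), this proves (b).

For (a), we replace the bumps by polynomials. Let $m=\kappa L$, where the integer $\kappa=\kappa(s)$ is so large that
$$\|B_0y-U_mB_0y\|_\infty\le\tfrac12|y|_\infty .$$
By (7), the matrix $S=Y_0U_mB_0$ is within $1/2$ of the identity in the operator norm of $|\cdot|_\infty$. Hence $B_1=U_mB_0S^{-1}$ takes values in $\Pi_m$ and satisfies
$$Y_0B_1=\mathrm{Id},\qquad\|B_1y\|_p\le C_1|y|_\infty$$
with $C_1$ depending only on $s$.

Take $a=\epsilon_m/(3C_1)$. Every element of $aB_1(I^t)$ lies in $\Pi_m$ and has norm at most $\epsilon_m$, so it belongs to $K(\epsilon)$. The first inequality of (8) now follows as before, with $B=aB_1$ and $Y=Y_0/a$. Taking $L=\lceil Cn^{1/(2s)}\rceil$ proves (a). ∎

## 5 Discussion

We have determined how many directions a functional ReLU network must bend in. The Kuhn directions form the only universal set of the minimal size $t(t+1)/2$. On Hölder balls, the interpolation networks of [17] attain the best possible rate among all networks with the same number of directions. This does not reduce their number of weights, which remains exponential. It shows that their exponentially many neurons can share polynomially many directions, which is impossible with one hidden layer.

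Several questions remain. The exponent $11/2$ in Theorem 2 has not been optimized, and we do not know the leading constant in Theorem 3(b). We also do not know the exact order of $E_n(K)$ for a general convex set with polynomially decaying widths. A natural test case is a Sobolev ball whose smoothness is measured in $L^r$ with $r<p$ and $p>2$.

## 6 Appendix

This appendix proves the two geometric lemmas used in Section 4.3. We identify a Kuhn system with the edge set of the complete graph on $u_0,\dots,u_t$. Independent sets of directions are then forests, minimal dependent sets are cycles, and special planes are triangles.

**Lemma 3.** Let $\mathcal R$ be a set of $N_t$ directions in a $t$-dimensional real vector space. Suppose that

(i) no nonzero quadratic form vanishes on $\mathcal R$;

(ii) each $\ell\in\mathcal R$, together with the special planes containing it, spans the space.

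Then $\mathcal R$ is a Kuhn system.

*Proof.* We use induction on $t$, the case $t=1$ being trivial. By (i), the values of a quadratic form on $\mathcal R$ can be prescribed freely. Hence a plane contains at most three directions of $\mathcal R$.

Fix $\ell\in\mathcal R$, and let $\bar{\mathcal R}$ be the set of images of the other directions in the quotient by $\ell$. If $\ell$ lies in $k$ special planes, then $k$ elements of $\bar{\mathcal R}$ have two lifts and the rest have one. Thus
$$|\bar{\mathcal R}|=N_t-1-k .$$
The set $\bar{\mathcal R}$ inherits (i), so $|\bar{\mathcal R}|\ge N_{t-1}=N_t-t$. On the other hand, $k\ge t-1$ by (ii). Therefore $k=t-1$ and $|\bar{\mathcal R}|=N_{t-1}$. Since $\ell$ was arbitrary, every direction of $\mathcal R$ lies in exactly $t-1$ special planes.

The set $\bar{\mathcal R}$ also inherits (ii). Indeed, a special plane through $a\ne\ell$ projects onto the image $\bar a$ if it contains $\ell$, and onto a special plane through $\bar a$ otherwise.

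By induction, $\bar{\mathcal R}$ is the edge set of a complete graph on $t$ vertices. By (ii), the $t-1$ edges with two lifts span the quotient. So they form a spanning tree $T$.

Let $e\notin T$ be an edge, and let $\tilde e$ be its unique lift. None of the $t-1$ special planes through $\tilde e$ contains $\ell$, so each projects onto a triangle through $e$. There are only $t-2$ such triangles. Hence two of the planes project onto the same triangle. These planes meet only in $\tilde e$, so the other two sides of the triangle each have two lifts and belong to $T$. It follows that $T$ has diameter at most two, and so $T$ is a star.

Represent the edges of $T$ by vectors $\bar a_1,\dots,\bar a_{t-1}$ such that the other edges are $\bar a_i-\bar a_j$. Let $A_i$ be the set of the two vectors that project to $\bar a_i$ and have directions in $\mathcal R$. Let $e_{ij}$ be the corresponding unique lift of $\bar a_i-\bar a_j$.

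The two planes found above show that $e_{ij}=a-a'$ for two pairs $(a,a')\in A_i\times A_j$ that differ in both entries. Hence $A_i=A_j+e_{ij}$.

All the sets $A_i$ are therefore translates of one another. After rescaling $\ell$ we can write $A_i=\{a_i,a_i+\ell\}$ for every $i$, and then $e_{ij}=a_i-a_j$. So $\mathcal R$ consists of the differences of the affinely independent points $0,-\ell,a_1,\dots,a_{t-1}$. ∎

**Lemma 4.** Let $t\ge2$. A triangulation of $\mathbb R^t$ whose facet normals lie in a Kuhn system is an affine image of the Kuhn triangulation.

*Proof.* After a linear change of variables, the system is $\{e_i-e_j:0\le i<j\le t\}$ with $e_0=0$. Call a simplex *admissible* if its facet normals lie in this system.

The $t+1$ inward normals of a simplex are minimally dependent, with positive coefficients. For an admissible simplex they therefore form a directed cycle through all $t+1$ vertices of the complete graph. Permuting these vertices is a linear symmetry of the system. After such a symmetry, a translation and a dilation, we may assume that our triangulation contains the simplex $\{0\le y_1\le\dots\le y_t\le1\}$.

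We claim that a given $(t-1)$-simplex $\Gamma$ is a facet of at most two admissible simplexes. Let its normal be $e_i-e_j$. Each other facet of such a simplex passes through a facet of $\Gamma$, and this determines its normal modulo $e_i-e_j$. So we know the cycle after contraction of the edge $ij$. Of the two edges at the contracted vertex, one must be attached to $i$ and the other to $j$. This leaves two possibilities and proves the claim.

The Kuhn triangulation has two simplexes at each of its facets. So whenever a simplex belongs to both triangulations, its neighbors across facets do too. Any two simplexes of a triangulation of $\mathbb R^t$ are joined by a chain of such neighbors. Hence the two triangulations coincide. ∎

## References

1. R. Arora, A. Basu, P. Mianjy, A. Mukherjee, Understanding deep neural networks with rectified linear units. ICLR (2018).
2. F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff, Two ReLU layers is all you need. arXiv:2610.28587 (2026).
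3. C. K. Chui, R.-H. Wang, Multivariate spline spaces. J. Math. Anal. Appl. 94, 197–221 (1983).
4. R. M. Erdahl, S. S. Ryshkov, On lattice dicing. European J. Combin. 15, 459–481 (1994).
5. S. A. Goreinov, E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices. Contemp. Math. 280, 47–51 (2001).
6. M. Grillo, C. Hertrich, G. Loho, Depth-bounds for neural networks via the braid arrangement. NeurIPS (2025), arXiv:2502.09324.
7. C. Hertrich, A. Basu, M. Di Summa, M. Skutella, Towards lower bounds on the depth of ReLU neural networks. SIAM J. Discrete Math. 37, 997–1029 (2023).
8. R. Hong, A. Kratsios, Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335 (2024).
9. C. Koutschan, A. Ponomarchuk, J. Schicho, Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421 (2024).
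10. S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning. arXiv:2306.15924 (2023).
11. J. Li, S. Huang, H. Feng, D.-X. Zhou, G. Kutyniok, Sparse-aware neural networks for nonlinear functionals: mitigating the exponential dependence on dimension. arXiv:2604.06774 (2026).
12. V. Ya. Lin, A. Pinkus, Fundamentality of ridge functions. J. Approx. Theory 75, 295–311 (1993).
13. F. S. Macaulay, Some properties of enumeration in the theory of modular systems. Proc. London Math. Soc. 26, 531–555 (1927).
14. V. E. Maiorov, On best approximation by ridge functions. J. Approx. Theory 99, 68–94 (1999).
15. H. N. Mhaskar, N. Hahm, Neural networks for functional approximation and system identification. Neural Comput. 9, 143–159 (1997).
16. F. Rossi, B. Conan-Guez, Functional multi-layer perceptron: a non-linear tool for functional data analysis. Neural Networks 18, 45–60 (2005).
17. L. Song, J. Fan, D.-R. Chen, D.-X. Zhou, Approximation of nonlinear functionals using deep ReLU networks. arXiv:2304.04443 (2023).
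18. A. F. Timan, Theory of Approximation of Functions of a Real Variable. Pergamon Press (1963).
19. B. A. Vostrecov, M. A. Kreines, Approximation of continuous functions by superpositions of plane waves. Dokl. Akad. Nauk SSSR 140, 1237–1240 (1961).
20. H. E. Warren, Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167–178 (1968).
21. D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks. Proc. Mach. Learn. Res. 75, 639–649 (2018).
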